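\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bool}{\{0,1\}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Factor}{\#\textsc{Factor}}
\renewcommand{\P}{\mathsf{P}}

\allowdisplaybreaks

\title{\bf Total Variation Distance for Product Distributions\\ is Strongly $\#\P$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that the total variation distance from a product distribution to the uniform distribution is $\#\P$-complete to compute, even if the marginals are written in unary and are all close to $1/2$.
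In dimension $n$, denominators of size $n^{\delta}$ suffice for every $\delta>0$, whereas denominators of size $n^{o(1)}$ allow an algorithm running in time $2^{n^{o(1)}}$.
The exponent of this algorithm is matched, up to a constant factor, by a reduction from counting satisfying assignments modulo $2$, whenever the denominators are polynomially large.
\end{abstract}

\section{Introduction}

The \emph{total variation (TV) distance} of distributions $P$ and $Q$ on a finite set $\mathcal D$ is
\[
\dtv(P,Q)=\frac12\sum_{x\in\mathcal D}|P(x)-Q(x)|=1-\sum_{x\in\mathcal D}\min(P(x),Q(x)).
\]
We consider \emph{product distributions} $P=\bigotimes_{i=1}^n\Bern(p_i)$ and $Q=\bigotimes_{i=1}^n\Bern(q_i)$ on $\bool^n$, which are given by their rational \emph{marginals} $p_i$ and $q_i$.
Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran~\cite{BGM23,BGM24} proved that computing $\dtv(P,Q)$ is then $\#\P$-complete, even if $Q$ has only three distinct marginals.

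Their reduction relies on very precise inputs.
One marginal encodes a target probability with polynomially many bits, and another pair of marginals differ by an exponentially small amount.
It therefore says nothing about short marginals, such as frequencies in a sample of polynomial size.
It also does not cover the case that $Q$ is uniform.
For problems such as Knapsack, hardness disappears once the numbers are small, so one is led to ask:
\begin{quote}
\it
How much numerical precision does it take to make TV distance hard?
\end{quote}

We show that the answer is $\Theta(\log n)$ bits per marginal.
For every $\delta>0$, the problem is $\#\P$-complete for denominators at most $n^{\delta}$.
This holds even when $Q$ is uniform, or is any other fixed nondegenerate power $\Bern(q)^{\otimes n}$, and $P$ is close to $Q$ (Theorem~\ref{thm:main}).
With $o(\log n)$ bits the problem is not $\#\P$-hard, unless all of $\#\P$ can be computed in subexponential time.

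We also quantify the trade-off between dimension and precision (Theorem~\ref{thm:tradeoff}).
For denominators at most $B$, the distance can be computed in time $2^{O(\Lambda)}\poly(n,\log B)$, where $\Lambda=k\log(1+n/k)$ and $k=B/\log B$.
Conversely, when $B=n^{\Theta(1)}$, such instances suffice to count modulo $2$ the satisfying assignments of any 3-CNF formula of size $\Omega(\Lambda)$.

Small numbers can easily encode a hard count as the size of a level set $\{x\mid P(x)/Q(x)=t\}$.
The difficulty is to read this count from TV distances.
Other values of $P/Q$ may be exponentially close to $t$, so we need thresholds exponentially close to $t$, and these must be assembled from small numbers.
We do not construct such thresholds explicitly.
Instead, our reduction uses the TV oracle to find them among the values of $P/Q$ and their quotients.

\paragraph{Notation:}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm.
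A \emph{subcube} of $\bool^m$ is obtained by fixing some coordinates; the remaining coordinates are \emph{free}.
As in~\cite{BGM24}, $\#\P$-completeness means hardness under polynomial-time Turing reductions, together with membership in $\#\P$ after multiplication by an easily computed integer.

\section{Hardness with Small Marginals}

\begin{theorem}
\label{thm:main}
Fix $\delta>0$ and a rational $q\in(0,1)$.
Computing $\dtv(P,Q)$ for product distributions on $\bool^n$ is $\#\P$-complete under either one of the following restrictions.
\begin{enumerate}
\item[\rm(A)] $Q=\Bern(q)^{\otimes n}$, every $p_i$ has denominator at most $n^{\delta}$, and $\sum_{i}|p_i-q|\le\delta$.
\item[\rm(B)] All $p_i$ and $q_i$ are integer multiples of $2^{-b}$, where $b=\lceil\delta\log n\rceil$.
\end{enumerate}
\end{theorem}

The choice $q=1/2$ in (A) gives the uniform distribution.
The excluded values $q\in\bool$ make $Q$ a point mass, for which the problem is easy.

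Our reductions start from the following problem, which we call $\Factor$.
The input is a bipartite multigraph with parts $V_1,V_2$ and $m$ edges, and a nonnegative integer $f(v)$ for every vertex $v$.
We identify edge sets with vectors $x\in\bool^m$, and write $\deg_x(v)$ for the degree of $v$ in $x$.
The task is to count the \emph{$f$-factors}, that is, the $x$ with $\deg_x(v)=f(v)$ for all $v$.
For $f\equiv1$ these are the perfect matchings, so $\Factor$ is $\#\P$-hard by Valiant's theorem~\cite{Val79}.
We always assume that no vertex is isolated, that $f(v)$ is at most the degree of $v$, and that
\[
F:=\sum_{u\in V_1}f(u)=\sum_{w\in V_2}f(w)>0.
\]
Any other instance can be simplified or answered immediately.
In particular, $F\le m$ and there are at most $2m$ vertices.

Let $P,Q$ be product distributions on $\bool^m$ with marginals in $(0,1)$, and let $L(x):=P(x)/Q(x)$.
We say that $(P,Q)$ \emph{encodes} the instance if $q_e$ depends only on the endpoint of $e$ in $V_2$, and we are given multiplicatively independent positive rationals $\theta_v$ such that
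\begin{equation}
\label{eq:encode}
\frac{p_e}{1-p_e}\cdot\frac{1-q_e}{q_e}=\frac{\theta_u}{\theta_w}
\qquad\text{for every edge $e$ with endpoints $u\in V_1$, $w\in V_2$.}
\end{equation}
In this situation, for a subcube $C$ and $s>0$, we put
\[
t:=L(0)\prod_{u\in V_1}\theta_u^{f(u)}\prod_{w\in V_2}\theta_w^{-f(w)},
\qquad
M_C(s):=\sum_{x\in C}\min(P(x),sQ(x)).
\]
Call $s$ \emph{admissible} if it is given as a product of at most five numbers, each of the form $t^{\pm1}$ or $L(x)^{\pm1}$ with $x\in\bool^m$.

\begin{lemma}
\label{lem:level}
If $(P,Q)$ encodes an instance of $\Factor$, then the number of $f$-factors can be computed in polynomial time with an oracle that returns $M_C(s)$ for subcubes $C$ and admissible $s$.
\end{lemma}

\begin{proof}
By~\eqref{eq:encode}, we have $L(x)=L(0)\prod_{u\in V_1}\theta_u^{\deg_x(u)}\prod_{w\in V_2}\theta_w^{-\deg_x(w)}$.
Multiplicative independence shows that $L(x)=t$ if and only if $x$ is an $f$-factor.
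Also, $Q(x)$ is determined by the degrees of $x$ on $V_2$, so all $f$-factors have the same known probability under $Q$.
It is therefore enough to compute $Q(\{x\mid L(x)=t\})$.

For $\rho>1$, define the tent function
\[
\psi_\rho(y):=\frac{\min(y,t)-\min(y,t/\rho)}{t-t/\rho}-\frac{\min(y,t\rho)-\min(y,t)}{t\rho-t}.
\]
It is positive on $(t/\rho,t\rho)$, it vanishes elsewhere, and $\psi_\rho(t)=1$.
Since $M_C(s)=\sum_{x\in C}Q(x)\min(L(x),s)$, the three values $M_C(t/\rho)$, $M_C(t)$, $M_C(t\rho)$ determine
\[
\Psi_C(\rho):=\sum_{x\in C}Q(x)\,\psi_\rho(L(x)).
\]
Let $\sigma(x):=\max(L(x)/t,\,t/L(x))$.
Call $\rho>1$ \emph{isolating} if no $x$ satisfies $1<\sigma(x)<\rho$.
For an isolating $\rho$, the number $\Psi_{\bool^m}(\rho)$ is the probability that we want.

\begin{claim}
\label{clm:search}
Given a rational $\rho>1$, we can find an $x$ with $1<\sigma(x)<\rho$, or conclude that $\rho$ is isolating, in polynomial time with queries to $M_C(s)$ at $s\in\{t/\rho,t,t\rho\}$.
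\end{claim}

\begin{proof}
The polynomial $h(x):=\sum_v(\deg_x(v)-f(v))^2$ is nonnegative, and on $\bool^m$ it vanishes exactly when $\sigma(x)=1$.
Hence
\[
W(C):=\sum_{x\in C}Q(x)\,\psi_\rho(L(x))\,h(x)
\]
is positive if and only if $C$ contains an $x$ with $1<\sigma(x)<\rho$.
As $h$ is quadratic, it is a linear combination of $O(m^2)$ indicators of subcubes.
Thus $W(C)$ is a known linear combination of $O(m^2)$ values $\Psi_{C'}(\rho)$, and we can compute it.
If $W(\bool^m)=0$, then $\rho$ is isolating.
Otherwise we fix the coordinates one at a time, keeping $W$ positive.
\end{proof}

Start with $\rho:=\sigma(0)$, which exceeds $1$ because $F>0$, and repeat the following round.
\begin{enumerate}
\item Apply Claim~\ref{clm:search} to $\rho$. Stop if $\rho$ is isolating. Otherwise obtain $x$ with $1<\sigma(x)<\rho$.
\item Apply Claim~\ref{clm:search} to $\sigma(x)$. Stop if $\sigma(x)$ is isolating. Otherwise obtain $y$ with $1<\sigma(y)<\sigma(x)$.
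\item Replace $\rho$ by $\min(\sigma(y),\,\sigma(x)/\sigma(y))$.
\end{enumerate}
The new value of $\rho$ lies in $(1,\sqrt{\sigma(x)}\,]$, so each completed round at least halves $\log\rho$.
For some $K$ polynomial in the input length, all $\sigma(x)$ have numerator and denominator at most $2^K$.
So $\log\rho\le K$ initially, and every $\rho\le1+2^{-K}$ is isolating.
The procedure thus finds an isolating value within $O(K)$ rounds.

Finally, every radius to which we apply Claim~\ref{clm:search} has the form $\sigma(x)$ or $\sigma(x)/\sigma(y)$.
Therefore all thresholds that we query are admissible.
\end{proof}

It remains to choose encodings, and to express $M_C(s)$ through TV distances that obey the required restrictions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat the two halves of completeness in turn.

\paragraph{Membership in $\#\P$:}

Let $D$ be the product of the denominators of all marginals.
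Then $2D\cdot\dtv(P,Q)$ counts the pairs $(x,j)$ with $x\in\bool^n$ and $j$ an integer in $[1,D|P(x)-Q(x)|]$, as observed in~\cite{BGM24}.

\paragraph{$\#\P$-hardness:}

We reduce from $\Factor$, separately for the two restrictions.

\subparagraph{Case A: $Q=\Bern(q)^{\otimes n}$.}

Implicit constants in this case may depend on $q$.
We assume that $m$ is large in terms of $q$ and $\delta$, since smaller instances can be solved by enumeration.
Put $\eta:=m^{-6}$ and $\kappa:=m^{-2}$.

By the prime number theorem, $(m^8/2,m^8]$ contains $\Omega(m^8/\log m)$ primes.
If we cut it into $m^6$ intervals of equal length, one of them contains at least $2m$ primes.
Any two of these have ratio at most $1+\eta$, and a sieve finds them in polynomial time.
Assign distinct primes $\pi_v$ from this interval to the vertices.
For an edge $e$ with endpoints $u\in V_1$ and $w\in V_2$, set
\[
p_e:=\frac{q\pi_u}{q\pi_u+(1-q)\pi_w},\qquad q_e:=q.
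\]
This encodes the instance, with $\theta_v=\pi_v$.

Call a rational \emph{basic} if it lies in $[(1+\eta)^{-1},1+\eta]$ and its numerator and denominator are at most $m^8$ times the denominator of $q$.
The numbers $1$, $\pi_u/\pi_w$, $p_e/q$, $(1-p_e)/(1-q)$, and their reciprocals are basic.
So each $L(x)$ is a product of $m$ basic numbers.
Pairing the $F$ primes from $V_1$ with the $F$ primes from $V_2$ shows that $t$ is a product of at most $2m$ basic numbers.

\begin{claim}
\label{clm:uniform}
For a subcube $C$ and an admissible $s$, the value $M_C(s)$ can be computed in polynomial time from one distance $\dtv(P',Q')$ in dimension $O(m)$.
Here all marginals of $Q'$ equal $q$, and all marginals of $P'$ have denominator $O(m^{10})$ and are within $O(m^{-2})$ of $q$.
\end{claim}

\begin{proof}
Let $\tilde P,\tilde Q$ be the distributions of the free coordinates of $C$ under $P,Q$.
With $\ell:=11m$, we can write
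\[
\frac{P(C)}{s\,Q(C)}=c_1\cdots c_\ell,
\qquad\text{where $c_1,\dots,c_\ell$ are basic.}
\]
Introduce $2\ell$ new coordinates in two groups, with distributions
\[
P^\circ:=\bigotimes_{i=1}^{\ell}\Bern\big(q(1-\kappa)c_i\big)\otimes\Bern\Big(\frac{q}{1-\kappa}\Big)^{\otimes\ell},
\qquad
Q^\circ:=\Bern(q)^{\otimes2\ell}.
\]
The distributions $P':=\tilde P\otimes P^\circ$ and $Q':=\tilde Q\otimes Q^\circ$ have marginals of the stated kind.
For an outcome $z$ of the new coordinates, let $a$ and $a'$ be its numbers of zeros in the first and second group.
We will show that these two numbers decide which of $P'(x,z)$ and $Q'(x,z)$ is larger, except when $z$ is the all-ones vector.

At the all-ones vector, $P^\circ/Q^\circ$ equals $c_1\cdots c_\ell$.
Changing from $1$ to $0$ a coordinate whose $P^\circ$-marginal is $y$ multiplies this ratio by $R(y):=\frac{q(1-y)}{y(1-q)}$.
With $\omega:=\kappa/(1-q)$, we have
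\begin{align*}
\xi&:=\ln R\big(q(1-\kappa)\big)=\ln\Big(1+\frac{\omega}{1-\kappa}\Big)=\omega+\omega\kappa-\frac{\omega^2}{2}+O(\kappa^3),\\
\xi'&:=-\ln R\Big(\frac q{1-\kappa}\Big)=-\ln(1-\omega)=\omega+\frac{\omega^2}{2}+O(\kappa^3).
\end{align*}
So $\xi=\Theta(m^{-2})$ and $\xi'-\xi=q\omega^2+O(\kappa^3)=\Theta(m^{-4})$, and both are positive.
The function $\ln R$ has bounded derivative near $q$, so $\ln R(q(1-\kappa)c_i)=\xi+O(\eta)$.
Moreover, $\ln(\tilde P(x)/\tilde Q(x))$ and $\ln(c_1\cdots c_\ell)$ are $O(m\eta)$ in absolute value.
Hence, uniformly in $x$ and $z$,
\[
\ln\frac{P'(x,z)}{Q'(x,z)}=(a-a')\,\xi-a'(\xi'-\xi)+O(m^{-5}).
\]
The middle term is $O(m^{-3})$ in absolute value, so if $a\ne a'$, the right side has the sign of $a-a'$.
If $a=a'>0$, the right side is at most $-\Omega(m^{-4})+O(m^{-5})<0$.

We now sum $\min(P',Q')$ over $x$ and $z$.
The all-ones vector $z$ contributes
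\[
q^{2\ell}\sum_x\min\Big(\frac{P(C)\tilde P(x)}{s\,Q(C)},\,\tilde Q(x)\Big)=\frac{q^{2\ell}}{s\,Q(C)}\,M_C(s).
\]
Consequently,
\[
1-\dtv(P',Q')=Q^\circ(a>a')+P^\circ(a\le a'\text{ and }a'>0)+\frac{q^{2\ell}}{s\,Q(C)}\,M_C(s).
\]
Under $P^\circ$ and under $Q^\circ$, the counts $a$ and $a'$ are independent sums of independent bits.
The first two terms can thus be computed in polynomial time by convolution, and we solve for $M_C(s)$.
\end{proof}

The queries of Claim~\ref{clm:uniform} satisfy $\sum_i|p'_i-q|=O(1/m)\le\delta$.
Adding coordinates with marginal $q$ to both distributions changes neither this sum nor the distance.
We add enough of them to reach a dimension $n=\poly(m)$ for which $n^\delta$ exceeds all denominators.
Lemma~\ref{lem:level} then completes Case A.

\subparagraph{Case B: a common denominator.}

We record this case in a quantitative form, which is needed again in Section~\ref{sec:tradeoff}.

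\begin{claim}
\label{clm:grid}
There is an absolute constant $c_0>0$ with the following property.
For all integers $n\ge1$ and $B\ge2$, instances of $\Factor$ with at most $c_0B/\log B$ vertices and at most $c_0n$ edges can be solved in time $\poly(n,B)$ with a TV oracle for product distributions on $\bool^n$ whose marginals are multiples of $1/B$.
\end{claim}

\begin{proof}
By the prime number theorem, we may choose $c_0\le1/32$ such that $(B/2,B)$ always contains at least $\lfloor c_0B/\log B\rfloor$ primes.
Assign distinct primes $\pi_v$ from this interval to the vertices.
For an edge $e$ with endpoints $u\in V_1$ and $w\in V_2$, set $p_e:=\pi_u/B$ and $q_e:=\pi_w/B$.
Then~\eqref{eq:encode} holds with $\theta_v=\pi_v/(B-\pi_v)$.
The denominators $B-\pi_v$ are less than $B/2$, so the prime $\pi_v$ occurs in $\theta_v$ and in no other $\theta_{v'}$.
This gives multiplicative independence.

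Let $\mathcal G:=\{1/B,2/B,\dots,1\}$.
Each of $L(x)$ and $t$ is a quotient of two products of at most $m+2F\le3m$ elements of $\mathcal G$.
An admissible $s$ can therefore be written as $\mu/\lambda$, where $\lambda$ and $\mu$ are products of at most $15m$ elements of $\mathcal G$.
Also, $P(C)$ and $Q(C)$ are products of one element of $\mathcal G$ for each fixed coordinate of $C$.

Build $(P',Q')$ as follows.
Keep the free coordinates of $C$.
For each factor $g$ of $\lambda P(C)$, add a coordinate with marginals $(p',q')=(g,1)$.
For each factor $g$ of $\mu Q(C)$, add a coordinate with marginals $(1,g)$.
The dimension is at most $32m\le n$, and we raise it to $n$ with coordinates $(1,1)$.
If any added coordinate is $0$, then one of $P'$ and $Q'$ vanishes.
Hence
\[
1-\dtv(P',Q')=\sum_{x\in C}\min(\lambda P(x),\mu Q(x))=\lambda M_C(s),
\]
and Lemma~\ref{lem:level} applies.
\end{proof}

Take $B=2^{\lceil\delta\log n\rceil}$, with $n=\poly(m)$ large enough that $c_0B/\log B\ge2m$ and $c_0n\ge m$.
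Claim~\ref{clm:grid} then gives hardness under restriction (B).
\end{proof}

\section{The Trade-off between Dimension and Precision}
\label{sec:tradeoff}

For integers $n\ge1$ and $B\ge2$, let
\[
k:=\frac{B}{\log B},\qquad\Lambda(n,B):=k\log\Big(1+\frac nk\Big).
\]
The \emph{size} of a 3-CNF formula is its number of variables plus its number of clauses.
We write $\oplus3\textsc{SAT}$ for the problem of computing the parity of its number of satisfying assignments.

\begin{theorem}
\label{thm:tradeoff}
\leavevmode
\begin{enumerate}
\item[\rm(i)] If all marginals have denominator at most $B$, then $\dtv(P,Q)$ can be computed in time $2^{O(\Lambda(n,B))}\poly(n,\log B)$.
\item[\rm(ii)] For every $\gamma\in(0,1)$ there is a $c>0$ such that $\oplus3\textsc{SAT}$ on formulas of size
\[
N\le c\cdot\min(\Lambda(n,B),B)
\]
can be solved in deterministic time $2^{O(N^\gamma)}\poly(n,B)$, given $n$, $B$, and a TV oracle for product distributions on $\bool^n$ whose marginals are multiples of $1/B$.
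\end{enumerate}
\end{theorem}

If $B=n^{\Omega(1)}$, then $\Lambda(n,B)=O(B)$, and the two parts match up to constant factors.
A reduction with one vertex for each variable and each clause would only reach $N=O(k)$ in (ii).
The next lemma lets a single vertex do the work of $r$ variables or clauses.

\begin{lemma}
\label{lem:compress}
Let $r\ge1$ be an integer and $d:=2^{6r}$.
Let $\varphi$ be a 3-CNF formula of size $N$ in which each variable occurs at least once and at most three times, and each clause contains one, two, or three variables, all distinct.
The parity of its number of satisfying assignments can be computed in time $(dN)^{O(d^8)}$ with an oracle for $\Factor$ on instances with at most $N/r+2+2d^8$ vertices and at most $4dN$ edges.
\end{lemma}

\begin{proof}
The incidence graph of $\varphi$ is bipartite, with $N$ \emph{nodes} and maximum degree $3$.
For a node $a$, let $E(a)$ be its set of edges, and let $R_a\subseteq\bool^{E(a)}$ be the following nonempty set.
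If $a$ is a variable, then $R_a$ consists of the two constant vectors.
If $a$ is a clause, then $R_a$ consists of the assignments that satisfy it.
The satisfying assignments of $\varphi$ correspond bijectively to the $0/1$ labelings of the edges whose restriction to each $E(a)$ lies in $R_a$.

Partition each side of the graph into \emph{blocks} of at most $r$ nodes, using at most $N/r+2$ blocks in total.
Let $u(a)$ be the block of $a$.
Each edge shares a block with at most $6r-2$ other edges.
So we can greedily choose weights $\omega_e\in\{1,2,4,\dots,2^{6r-1}\}$ such that the edges meeting any one block have distinct weights.
Let $f(u)$ be the total weight of the edges meeting block $u$, and put
\[
F_a(z):=\sum_{y\in R_a}z^{\sum_{e\in E(a)}\omega_e(1-y_e)}.
\]
Take one indeterminate $z_u$ for each block, and write $e=uw$ if $e$ joins the blocks $u$ and $w$.
We claim that the number of satisfying assignments is the coefficient of $\prod_uz_u^{f(u)}$ in
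\begin{equation}
\label{eq:generating}
\prod_{e=uw}\big(1+(z_uz_w)^{\omega_e}\big)\prod_aF_a(z_{u(a)}).
\end{equation}
Indeed, a term of the expansion chooses a bit $x_e$ for each edge and a vector $y^a\in R_a$ for each node.
Its exponent of $z_u$ is $f(u)$ if and only if
\[
\sum_{a\in u}\sum_{e\in E(a)}\omega_ex_e=\sum_{a\in u}\sum_{e\in E(a)}\omega_ey^a_e.
\]
The weights in these sums are distinct powers of two.
So the equation holds exactly when $x_e=y^a_e$ for all $a\in u$ and $e\in E(a)$, which proves the claim.

Divide each $F_a$ by its lowest power of $z$, and decrease $f(u(a))$ by the exponent of that power.
This preserves the coefficient of interest.
Now $F_a$ has constant term $1$, degree less than $d$, and at most seven other terms, all with coefficient $1$.
Define the \emph{type} $\tau(a)$ of $a$ to be the pair consisting of $F_a$ and the side on which $a$ lies.
There are at most $2d^7$ types.
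For indeterminates $\chi_{\tau,j}$ with $j\in[d]$, let $\Gamma(\chi)$ be the coefficient of $\prod_uz_u^{f(u)}$ in
\[
\prod_{e=uw}(1+z_uz_w)^{\omega_e}\prod_a\Big(1+\sum_{j=1}^d\chi_{\tau(a),j}\,z_{u(a)}^j\Big).
\]
Since $\omega_e$ is a power of two, $(1+z_uz_w)^{\omega_e}\equiv1+(z_uz_w)^{\omega_e}\pmod2$.
By~\eqref{eq:generating}, evaluating the integer polynomial $\Gamma$ at the coefficients of the $F_a$ gives the number of satisfying assignments modulo $2$.
It remains to find $\Gamma$.

Replace each $\chi_{\tau,j}$ by the $j$-th elementary symmetric polynomial in new indeterminates $\zeta_{\tau,1},\dots,\zeta_{\tau,d}$.
This turns $\Gamma(\chi)$ into the polynomial $G(\zeta)$ that is the coefficient of $\prod_uz_u^{f(u)}$ in
\[
\prod_{e=uw}(1+z_uz_w)^{\omega_e}\prod_a\prod_{j=1}^d\big(1+\zeta_{\tau(a),j}\,z_{u(a)}\big).
\]
Form a multigraph whose vertices are the blocks and the pairs $(\tau,j)$.
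It has $\omega_e$ parallel edges between $u$ and $w$ for each $e=uw$, and an edge between $u(a)$ and $(\tau(a),j)$ for each node $a$ and each $j\in[d]$.
It is bipartite, because all nodes of one type lie on the same side.
It has at most $N/r+2+2d^8$ vertices and at most $3dN+dN$ edges.
The coefficient of $\prod\zeta_{\tau,j}^{g(\tau,j)}$ in $G$ is the number of its edge sets with degrees $f$ on the blocks and degrees $g$ on the pairs.
Each $\zeta_{\tau,j}$ has degree at most $N$ in $G$, so $(N+1)^{2d^8}$ oracle calls determine $G$.

Elementary symmetric polynomials are algebraically independent, so the linear map $\Gamma\mapsto G$ is injective.
Each $\chi_{\tau,j}$ has degree at most $N$ in $\Gamma$.
We can therefore recover $\Gamma$ by solving a linear system with at most $(dN+1)^{2d^8}$ equations and unknowns, whose entries have $\poly(d,N)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
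We give the algorithm first and the reduction second.

\paragraph{The algorithm:}

If $k>n$, then $\Lambda\ge n$, and we enumerate $\bool^n$.
Suppose that $k\le n$.
Clear denominators coordinate by coordinate.
The probabilities of a prefix of $x$ under $P$ and $Q$ then become two integers, each a product of at most $n$ integers from $\{0,\dots,B\}$.
For prefix lengths $1,\dots,n$ in turn, we tabulate the pairs of integers that occur, with their multiplicities.
The last table yields $\dtv(P,Q)$, so it suffices to show that there are $2^{O(\Lambda)}$ such products.

Let $S$ consist of the primes up to $B$ and the integers in $[2,\sqrt B]$, so that $|S|=\Theta(k)$.
Every integer in $[2,B]$ is a product of at most three members of $S$.
To see this, take a factorization into as few members of $S$ as possible.
Any two of its factors have product greater than $\sqrt B$, as otherwise they could be merged, so there cannot be four.
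The number of nonzero products is thus at most
\[
\binom{3n+|S|}{|S|}\le\Big(e\Big(1+\frac{3n}{|S|}\Big)\Big)^{|S|}=2^{O(\Lambda)},
\]
where the last step uses $k\le n$.

\paragraph{The reduction:}

If the formula has an empty clause or an unused variable, then the count is even.
Otherwise, give each occurrence of a variable its own copy, and link the copies of each variable that has several by a cycle of implications.
This preserves the number of satisfying assignments and multiplies the size by at most $7$.
After adjusting $c$, we may thus assume that the formula is as in Lemma~\ref{lem:compress}.

Let $c_0$ be as in Claim~\ref{clm:grid}.
Choose $c$ so small that $512c\le c_0$ and $\varepsilon:=4c/c_0\le\gamma/200$.
Since $B\ge1/c$, we may also make $B$ larger than any given constant.
Apply Lemma~\ref{lem:compress} with $r:=\lceil2N/(c_0k)\rceil$, so that $N/r\le c_0k/2$.
We must check that its running time is $2^{O(N^\gamma)}$, and that
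\begin{equation}
\label{eq:fit}
2+2d^8\le c_0k/2\qquad\text{and}\qquad4dN\le c_0n.
\end{equation}
Its queries then have at most $c_0k$ vertices and $c_0n$ edges, and Claim~\ref{clm:grid} answers them.

\subparagraph{Case A: $r=1$.}

Here $d=64$, so the running time is polynomial in $N$, and the first inequality of~\eqref{eq:fit} holds for large $B$.
The second follows from $N\le c\Lambda\le2cn$.

\subparagraph{Case B: $r\ge2$.}

Here $2N/(c_0k)>1$, and the bound on $N$ gives
\[
r\le\frac{4N}{c_0k}\le\varepsilon\cdot\min\big(\log(1+n/k),\,\log B\big).
\]
Thus $d^8\le B^{48\varepsilon}\le B^{1/4}$, which gives the first inequality of~\eqref{eq:fit} for large $B$.
From $k<2N/c_0$ we get $B=O(N^2)$.
So $d^8=O(N^{\gamma/2})$, and the running time is $2^{O(N^\gamma)}$.
Finally, $1+n/k\ge2^{r/\varepsilon}\ge2^{8r}$ implies $n/k\ge2^{7r}$, and hence
\[
4dN\le2c_0kr\,2^{6r}\le c_0k\,2^{7r}\le c_0n.\qedhere
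\]
\end{proof}

Theorem~\ref{thm:tradeoff} assumes no complexity hypothesis.
The following corollary spells out how lower bounds for other problems transfer to TV distance.

\begin{corollary}
\label{cor:sharp}
\leavevmode
\begin{enumerate}
\item[\rm(i)] If the problem is $\#\P$-hard for denominators at most $B(n)=n^{o(1)}$, then every $\#\P$ function can be computed in time $2^{N^{o(1)}}$ on inputs of length $N$.
\item[\rm(ii)] Fix $\alpha>0$ and let the marginals be multiples of $2^{-\lceil\alpha\log n\rceil}$.
Then $\dtv(P,Q)$ can be computed in time $2^{O(\Lambda_\alpha)}$, where
\[
\Lambda_\alpha:=\begin{cases}
n^\alpha&\text{if }\alpha<1,\\
n\log\log n/\log n&\text{if }\alpha=1,\\
n&\text{if }\alpha>1.
\end{cases}
\]
An algorithm with running time $2^{o(\Lambda_\alpha)}$ would solve $\oplus3\textsc{SAT}$ in time $2^{o(N)}$.
For $0<\beta<1$, one with running time $2^{O(\Lambda_\alpha^\beta)}$ would solve it in time $2^{O(N^\beta)}$.
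\end{enumerate}
\end{corollary}

\begin{proof}
For (i), we have $\Lambda\le B\log(1+n)=n^{o(1)}$, so Theorem~\ref{thm:tradeoff}(i) answers every query of a polynomial-time reduction within the stated time.
For (ii), let $B=2^{\lceil\alpha\log n\rceil}$.
Both $\Lambda(n,B)$ and $\min(\Lambda(n,B),B)$ are $\Theta(\Lambda_\alpha)$, which gives the upper bound.
Given a formula of size $N$, choose $n=\poly(N)$ so that $\Lambda_\alpha$ is a sufficiently large constant times $N$.
Then apply Theorem~\ref{thm:tradeoff}(ii), with $\gamma=1/2$ or $\gamma=\beta$ respectively.
\end{proof}

Part (i) shows that $n^\delta$ cannot be lowered to $n^{o(1)}$ in Theorem~\ref{thm:main}, unless $\#\P$ has subexponential algorithms.
By part (ii), the optimal running time is $2^{\Lambda_\alpha^{1-o(1)}}$ or more if $\oplus3\textsc{SAT}$ requires time $2^{N^{1-o(1)}}$.
The exponent $\Lambda_\alpha$ is optimal up to a constant factor under the stronger assumption that $\oplus3\textsc{SAT}$ requires time $2^{\Omega(N)}$.
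That assumption follows from the randomized Exponential Time Hypothesis, by isolation~\cite{CIKP08} and sparsification~\cite{IPZ01}.

\section{Bibliographical Remarks}

The closest work is~\cite{BGM23,BGM24}.
We take two ideas from it: a coordinate with marginal $1$ can move a threshold, and a second difference in the threshold measures a level set.
Murtagh and Vadhan~\cite{MV16} had earlier used nearby thresholds to prove $\#\P$-hardness of optimal composition in differential privacy.
These reductions write exponentially precise numbers into their queries.
Lemma~\ref{lem:level} and Claim~\ref{clm:uniform} remove that need, at the price of polynomially many adaptive queries where~\cite{BGM24} makes two.
We know of no earlier hardness result for two product distributions with unary marginals, or with $Q$ uniform.

Encoding constraints by distinct primes goes back to the hardness of Subset Product, attributed to Yao in~\cite{GJ79}.
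Grouping many variables or constraints into one is a familiar source of tight lower bounds~\cite{CFG17,KPW20}.
Interpolating over sublinearly many indeterminates, as in Lemma~\ref{lem:compress}, is in the spirit of Curticapean's block interpolation~\cite{Cur18}.
The factorization in our algorithm is a variant of an argument of Erd\H{o}s~\cite{Erd38}.

Feng, Fu, Yang, and Zhang~\cite{FFYZ26} study mixtures of product distributions with marginals in $\{0,\frac12,1\}$.
They compute the distance exactly in polynomial time for logarithmically many components, and prove $\#\P$-hardness for linearly many.
He, Myrisiotis, Nie, and Wan~\cite{HMNW26} transfer the hardness of~\cite{BGM23} to the trace distance of product quantum states by a diagonal embedding.
With Theorem~\ref{thm:main}, the same embedding gives hardness for unary inputs when one state is maximally mixed.
Relative approximation of TV distance, by contrast, is tractable for all product distributions: see~\cite{FGJW23,ABG26} for randomized algorithms and~\cite{FLL24} for a deterministic one.

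We leave two questions open.
The first is whether the problem stays hard when $Q$ is uniform and the marginals of $P$ are, at the same time, binary fractions with $O(\log n)$ bits.
The second is to close the gap between the two parts of Theorem~\ref{thm:tradeoff} when $B=n^{o(1)}$.

\end{document}
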